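# The worst-case rate of Bayesian structure learning from information-maximizing interventions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bayesian active learning of a directed acyclic graph (DAG) usually selects each intervention by maximizing the expected information about the graph. We determine the worst-case rate of this rule in the Gaussian model with the score-equivalent Wishart prior. We first bound all Bayes factors, almost surely and simultaneously over all allocations of observations to experiments. It follows that cycling through the experiments reduces the posterior error at the rate $n^{-1/2+o(1)}$, an exponent that no design improves unless the true graph is complete. For the information rule we prove the bound $n^{-3/10+o(1)}$ at every faithful parameter. With single-node interventions and at least eight nodes, this exponent is attained on an open set of parameters. Under its own prior, and judged by the entropy that it is meant to reduce, the rule then needs at least $n^{5/3-o(1)}$ observations to match $n$ observations collected cyclically.

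*Some key words:* Active learning; Bayes factor; Directed acyclic graph; Expected information gain; Intervention; Posterior consistency; Sequential design.

## 1. INTRODUCTION

An experimenter who wants to learn a causal network must repeatedly decide which variable to perturb. The standard Bayesian answer goes back to Lindley (1956) and Box & Hill (1967): run the experiment whose outcome carries the most information about the unknown. Murphy (2001) applied this rule to DAGs, Tong & Koller (2001) used an edgewise version, and it underlies much later work (Cho et al., 2016; Agrawal et al., 2019; Tigas et al., 2022). Most of the effort has gone into approximating the criterion. We ask how well the rule learns when it is computed exactly.

The question can be posed precisely in the model of Castelletti & Peluso (2024). They extend the prior of Geiger & Heckerman (2002) to hard interventions and obtain the marginal likelihood in closed form. They derive rates for posterior ratios in three settings, according to whether the fraction of observations in which a target is left alone tends to one, to zero or to an intermediate value, and they propose sequential design as a further use of the model. Hauser & Bühlmann (2015) prove consistency of penalized likelihood for comparable sample sizes, and Lungu et al. (2026) study the bivariate posterior as a function of the observational fraction. Lungu et al. (2025) show, for observational data with equal noise variances, that superfluous edges limit the posterior rate to $n^{-1/2}$. In these papers the sample sizes are set in advance. In a sequential design they depend on the data, and may grow on unrelated scales.

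Existing theory for information maximization is mostly favourable. The greedy rule is asymptotically optimal for estimating a regular parameter (Paninski, 2005; Kujala, 2016). It has approximation guarantees when outcomes are conditionally independent given the unknown (Chen et al., 2015), a condition that fails here because the edge coefficients are unknown too. For causal graphs there are guarantees for idealized objectives (Agrawal et al., 2019; Sussex et al., 2021), and Agrawal et al. (2019) give a consistency result without a rate. Myopic rules are known to be inefficient in some constructed finite problems (Golovin et al., 2010) and in ranking and selection (Frazier & Powell, 2010; Ryzhov, 2016). Elahi et al. (2024) and Xu & Zhang (2026) analyse different, fixed-confidence algorithms. To our knowledge, no convergence rate is known for the information rule in DAG learning.

We make three contributions. (i) We bound every Bayes factor under every allocation, with any number of targets and no condition on the relative sample sizes. (ii) We prove that the information rule has posterior error at most $n^{-3/10+o(1)}$, and that the exponent $3/10$ is exact. This is the main result. (iii) We deduce that its Bayes risk is polynomially larger than that of a design which ignores the data.

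## 2. BACKGROUND: DAGS, EXPERIMENTS AND FAITHFULNESS

### 2·1. *Gaussian DAGs under intervention*

Let $V=\{1,\dots,q\}$, with $q$ fixed, and let $\mathrm{pa}_D(j)$ be the parent set of $j$ in a DAG $D$. A Gaussian model on $D$ requires the variables $w_j^\top X$, $j\in V$, to be independent and standard normal. Here $w_{jj}>0$, and $w_{ji}=0$ for $i\notin \mathrm{pa}_D(j)\cup\{j\}$. Let $\Theta_D$ be the set of matrices $W$ with such rows. The true graph and parameter are $D_0$ and $W_0$, and $\sigma_j=1/(W_0)_{jj}$. An edge is *addable* if it is absent from $D_0$ and adding it gives a DAG.

The experimenter has a menu of $K$ experiments. Experiment $k$ has a target $I_k\subset V$, possibly empty, and *free* nodes $F_k=V\setminus I_k$. It replaces the equation of each $j\in I_k$ by an independent $\mathcal N(0,\delta_{kj})$ draw, with $\delta_{kj}>0$ known. Its outcome has precision matrix
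$$\Omega_k(W)=\sum_{j\in F_k}w_jw_j^\top+\Delta_k ,$$
where $\Delta_k$ is diagonal, with entries $1/\delta_{kj}$ on $I_k$ and zero elsewhere. Put $\Sigma_k=\Omega_k(W_0)^{-1}$.

We call the menu *identifying* if every node is free in some experiment and, for any two nodes, some experiment targets exactly one of them; compare Eberhardt et al. (2005). The main example is the *single-node menu*, in which experiment $j$ has target $\{j\}$ and variance $\delta_j$. It may also include a purely observational experiment.

### 2·2. *Equivalence and faithfulness*

Let $D^{I}$ be $D$ with all edges into $I$ removed. Experiment $k$ *distinguishes* $D$ if $D^{I_k}$ and $D_0^{I_k}$ are not Markov equivalent, that is, if they differ in skeleton or v-structures (Verma & Pearl, 1990). If every node is free in some experiment, the graphs that no experiment distinguishes form the interventional equivalence class of $D_0$ (Hauser & Bühlmann, 2012). For an identifying menu this class is $\{D_0\}$.

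*Assumption* 1. (Faithfulness) (i) For every $k$, the law $\mathcal N(0,\Sigma_k)$ is faithful to $D_0^{I_k}$. (ii) Let $u\to v$ be an edge of $D_0$, with $u,v\in F_l$, $u\in F_k$ and $v\in I_k$. Then, for every $A\subset V\setminus\{u\}$ containing $v$, the conditional law of $X_u$ given $X_A$ differs between experiments $k$ and $l$.

Part (i) fails only on a proper algebraic subset of $\Theta_{D_0}$ (Spirtes et al., 2000). Part (ii) is of the kind used by Yang et al. (2018), and it too fails only on such a subset. Indeed, the difference between the two regression coefficients of $X_v$ is a rational function of $W_0$, and it is nonzero when $u\to v$ is the only edge with a nonzero coefficient.

## 3. BAYESIAN MODEL COMPARISON AND SEQUENTIAL DESIGN

### 3·1. *Designs, prior and marginal likelihood*

A *design* selects one experiment at each step, using past data and possibly independent randomization, and obtains one observation from it. As is usual for bandit problems (Lattimore & Szepesvári, 2020), we generate in advance independent sequences $X^{(k)}_1,X^{(k)}_2,\dots$ of $\mathcal N(0,\Sigma_k)$ vectors and reveal them in order. The data are then determined by the *allocation* $\mathbf n=(n_k)$, whose total is $n$. Put
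$$S_k(l)=\sum_{i\le l}X_i^{(k)}X_i^{(k)\top}.$$

We use the prior of Castelletti & Peluso (2024), derived from a Wishart distribution $\mathcal W_q(a,U)$ with $a>q-1$ and $U$ positive definite. Given $D$, the rows of $W$ are independent. A row with parent set $P$ has density proportional to $w_{jj}^{a-q+|P|}\exp(-w_j^\top Uw_j/2)$. Every DAG has positive prior probability. Define
$$r_j=1+\sum_{k:\,j\in F_k}n_k,\qquad T_j=U+\sum_{k:\,j\in F_k}S_k(n_k).$$
Thus $r_j-1$ counts the observations in which $j$ is free. For node $j$ with parent set $P$, write $T=T_j$ and
$$\nu=r_j+a-q+|P|,\qquad b=T_{PP}^{-1}T_{Pj},\qquad R=T_{jj\mid P},$$
where $T_{ij\mid P}=T_{ij}-T_{iP}T_{PP}^{-1}T_{Pj}$. Equations (6) and (15) of Castelletti & Peluso (2024) give
$$m(X\mid D)\propto\prod_{j\in V}c_{j,P}\,\Gamma(\nu/2)\,|T_{PP}|^{-1/2}R^{-\nu/2},\tag{1}$$
where $c_{j,P}$ depends only on the hyperparameters. The design contributes a factor common to all graphs. We write $\mathrm{BF}(D)=m(X\mid D)/m(X\mid D_0)$, and $\pi(D)$ for the posterior probability.

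### 3·2. *The information rule*

Let $p_D^k$ be the predictive density, under $D$, of one further outcome of experiment $k$. By (1), it is the product of the intervention densities and of kernels $t_j(x_j\mid x_P)$, $j\in F_k$. Each kernel is a Student density with $\nu$ degrees of freedom, location $b^\top x_P$ and squared scale
$$R(1+h)/\nu,\qquad h=x_P^\top T_{PP}^{-1}x_P.\tag{2}$$
The expected information about the graph is
$$G_k=\sum_D\pi(D)\,\mathrm{KL}\Big\{p_D^k,\ \sum_{D'}\pi(D')p_{D'}^k\Big\},$$
where KL denotes Kullback–Leibler divergence. It equals the expected reduction in the entropy of $\pi$. The *information rule* is any design that always selects an experiment attaining $G=\max_kG_k$. The *cyclic design* uses the experiments in turn.

## 4. THEORETICAL PROPERTIES

The first result does not involve the design. Let $N(D)$ be the largest $n_k$ among the experiments that distinguish $D$, or zero if there are none.

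PROPOSITION 1. *(All allocations) Under Assumption 1, there is almost surely a finite $C$ such that, for every allocation and every $D$,*
$$\mathrm{BF}(D)\le \frac{[\log\{N(D)+16\}]^{C}}{\{N(D)+1\}^{1/2}} .$$
*If $D$ is $D_0$ with one added edge into $j$, then also $\mathrm{BF}(D)\ge r_j^{-1/2}/C$.*

*Proof.* See the Supplementary material. □

The upper bound involves only $N(D)$. Data that do not distinguish $D$ therefore cannot overturn the evidence against it, however abundant they are. Three consequences hold almost surely.

(a) Under any design, $\pi(D)\to0$ whenever $D$ is distinguished by an experiment that is used infinitely often.

(b) If $D_0$ is not complete, every design has $\liminf n^{1/2}\{1-\pi(D_0)\}>0$.

(c) If the menu is identifying and $\min_kn_k=n^{1-o(1)}$, then $1-\pi(D_0)\le n^{-1/2+o(1)}$.

The cyclic design thus has the best possible exponent for incomplete graphs. The information rule has a weaker guarantee.

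PROPOSITION 2. *(Guaranteed rate) Let the menu be identifying and let Assumption 1 hold. Under the information rule, almost surely, $r_j\ge n^{3/5-o(1)}$ whenever some edge into $j$ is addable, and*
$$1-\pi(D_0)\le n^{-3/10+o(1)}.$$

*Proof.* See the Supplementary material. □

This guarantee cannot be improved.

PROPOSITION 3. *(Exactness of the exponent) Let $q\ge8$, and take the single-node menu with any intervention variances and any hyperparameters. There are a DAG $D_0$ and a nonempty open set of parameters $W_0\in\Theta_{D_0}$, all satisfying Assumption 1, for which the information rule almost surely gives*
$$r_2=n^{3/5+o(1)},\qquad 1-\pi(D_0)=n^{-3/10+o(1)}.$$

*Proof.* See the Supplementary material. □

In the terminology of Castelletti & Peluso (2024), the rule turns node 2 into an interventionally dominant target.

The exponent has an informal explanation. An absent edge into a node that has been free $r$ times has posterior probability about $r^{-1/2}$. Its estimated coefficient is about $Z/r$, where $Z$ is a random walk, and one more observation carries information about $r^{-5/2}(1+Z^2)$ on the edge. This is typically $r^{-3/2}$, but falls to $r^{-5/2}$ when $Z$ crosses zero. The rule then switches to intervening on the node, which freezes $Z$ near zero. That intervention tests several other absent edges, whose statistics are never all small, so its information stays near $n^{-3/2}$. Equating $r^{-5/2}$ with $n^{-3/2}$ gives $r=n^{3/5}$.

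The loss persists when the graph and its parameters are drawn from the prior. In that setting, let $\mathcal R_n$ be the probability that the posterior mode is the wrong graph, and let $\mathcal H_n$ be the expected entropy of $\pi$.

PROPOSITION 4. *(Bayes risk) Let $q\ge8$ and take the single-node menu. Under the cyclic design, $\mathcal R_n$ and $\mathcal H_n$ both equal $n^{-1/2+o(1)}$. Under the information rule, both are at least $n^{-3/10-o(1)}$.*

*Proof.* See the Supplementary material. □

To reach error probability $\alpha$, the cyclic design needs $\alpha^{-2+o(1)}$ observations, whereas the information rule needs at least $\alpha^{-10/3+o(1)}$. The posterior mode minimizes the error probability, so no other analysis of the same data removes the loss.

## 5. DISCUSSION

A small change restores the optimal almost sure exponent. At step $t$, select an experiment uniformly at random with probability $1/\log(t+2)$, and otherwise follow the information rule. Then $\min_kn_k=n^{1-o(1)}$, and consequence (c) of Proposition 1 applies.

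Proposition 2 relies on the fact that the predictive scale (2) depends on every parent. Without such a feature, even consistency can fail. Take two binary variables, symmetric Dirichlet priors and deterministic single-node interventions. Until $X_2$ has been observed free, every DAG predicts it to be uniform under an intervention on $X_1$, so these interventions carry no information. If ties are resolved in favour of intervening on $X_2$, they are never run, and $1\to2$ is never told apart from the empty graph.

Our results are asymptotic for fixed $q$. The set in Proposition 3 has positive prior probability, but we do not claim that this probability is large, and we have not studied the sample sizes at which the effect becomes visible. Batch versions of the rule and nonlocal priors on the coefficients are not covered.

## SUPPLEMENTARY MATERIAL

### S1. *Likelihood estimates*

Put $\lambda(x)=\log\log(x+16)$. By the law of the iterated logarithm and Gaussian tail bounds, almost surely
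$$\|S_k(l)-l\Sigma_k\|\le C\{l\lambda(l)\}^{1/2},\qquad \|X_l^{(k)}\|^2\le C\log(l+1)\tag{S1}$$
for all $k$ and $l\ge1$. We work on this event. The positive constants $c$ and $C$ may depend on the model and on the realization, but not on the allocation or the time. By (S1), the eigenvalues of $T_j/r_j$ lie in $[c,C]$.

Let $\ell_k(W)$ be the loglikelihood ratio of $W$ against $W_0$ for the data from experiment $k$. On each $\Theta_D$,
$$\ell_{\mathbf n}(W):=\sum_j\big(\log w_{jj}-\tfrac12w_j^\top Uw_j\big)+\sum_k\ell_k(W)=\sum_j\big(r_j\log w_{jj}-\tfrac12w_j^\top T_jw_j\big)+\text{const},$$
where the constant does not depend on $D$. Let $L_D=L_D(\mathbf n)$ be the maximum. The maximizer $\hat W_D=\hat W_D(\mathbf n)$ has rows given by $\hat w_j^\top x=(r_j/R)^{1/2}(x_j-b^\top x_P)$. It therefore lies in a compact set $\mathcal K=\{W:|w_{ji}|\le C,\ w_{jj}\ge c\}$.

For a set $\mathcal J$ of experiments, put $F(\mathcal J)=\bigcup_{k\in\mathcal J}F_k$ and
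$$\chi_D(\mathcal J)=\sum_{j\in F(\mathcal J)}\{|\mathrm{pa}_D(j)|-|\mathrm{pa}_{D_0}(j)|\}.$$
Say that $D$ *fits* $\mathcal J$ if some $W^*\in\Theta_D$ has $\Omega_k(W^*)=\Omega_k(W_0)$ for all $k\in\mathcal J$. Enlarge $\mathcal K$ to contain $W_0$, and one such $W^*$ for every fitting pair.

Let $\mathcal J_x=\{k:n_k\ge x\}$. By Stirling's formula, the logarithm of the $j$th factor in (1) is $-\frac12r_j\log R-\frac12|P|\log r_j+O(1)$, up to a term that does not depend on $P$. Also $\log r_j=\int_1^\infty 1\{j\in F(\mathcal J_x)\}\,dx/x+O(1)$. Hence
$$\log\mathrm{BF}(D)=L_D-L_{D_0}-\tfrac12\kappa_D+O(1),\qquad \kappa_D=\int_1^\infty\chi_D(\mathcal J_x)\frac{dx}{x}.\tag{S2}$$

Let $d_k(W)=\mathrm{KL}[\mathcal N(0,\Sigma_k),\mathcal N\{0,\Omega_k(W)^{-1}\}]$. On $\mathcal K\cap\Theta_D$ it is comparable to $\|\Omega_k(W)-\Omega_k(W_0)\|^2$. If $D$ does not fit $\mathcal J$, compactness gives $\sum_{k\in\mathcal J}d_k\ge c$ there. We have
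$$\ell_k(W)=-n_kd_k(W)-\tfrac12\mathrm{tr}[\{\Omega_k(W)-\Omega_k(W_0)\}\{S_k(n_k)-n_k\Sigma_k\}].$$
So (S1) gives, on $\mathcal K\cap\Theta_D$,
$$-\tfrac43n_kd_k-C\lambda(n_k)\le\ell_k\le-\tfrac23n_kd_k+C\lambda(n_k),\tag{S3}$$
$$\|\nabla\ell_k\|\le C\|S_k(n_k)-n_k\Omega_k(W)^{-1}\|\le Cn_k^{1/2}\{n_kd_k+\lambda(n_k)\}^{1/2}.\tag{S4}$$
In particular $-C\le L_{D_0}\le C\lambda(n)$. With (S2), this gives, for every $D$ including $D_0$,
$$\log \mathrm{BF}(D)\le-\tfrac23\sum_kn_kd_k(\hat W_D)+C\log(n+2).\tag{S5}$$

The Hessian of $\ell_{\mathbf n}$ in row $j$ is at most $-cr_j$ times the identity. Thus, on $\Theta_D$,
$$\ell_{\mathbf n}(W)\le L_D-c\sum_jr_j\|w_j-\hat w_j\|^2,\qquad \|w_j-\hat w_j\|\le C\|\nabla_j\ell_{\mathbf n}(W)\|/r_j.\tag{S6}$$
Suppose that $W^*$ fits all experiments with $n_k>0$. Only experiments with $j\in F_k$ contribute to $\nabla_j$, so (S4) and (S6) give
$$\|\hat w_j-w_j^*\|^2\le C\lambda(r_j)/r_j.\tag{S7}$$

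### S2. *Proof of Proposition 1*

LEMMA 1. *(a) Suppose that no experiment in $\mathcal J$ distinguishes $D$. Then $D$ fits $\mathcal J$ and $\chi_D(\mathcal J)=0$. For allocations supported on $\mathcal J$, we have $L_D=L_{D_0}+O(1)$ and $\Omega_k(\hat W_D)=\Omega_k(\hat W_{D_0})$ for $k\in\mathcal J$.*

*(b) Suppose that $D$ fits $\mathcal J$. Then $\chi_D$ is nonnegative and nondecreasing on subsets of $\mathcal J$. If some experiment in $\mathcal J$ distinguishes $D$, then $\chi_D(\mathcal J)\ge1$.*

*Proof.* (a) Delete from both graphs the edges into nodes outside $F(\mathcal J)$. The corresponding rows do not enter $\Omega_k$ for $k\in\mathcal J$, and they contribute only constants to the maxima. Each reduced graph is the union of its intervention graphs. Hence the two have the same skeleton and v-structures, and any edge that they orient differently joins nodes that are free in the same experiments of $\mathcal J$.

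By Chickering (1995, Theorem 2), Markov equivalent DAGs are joined by successive reversals of the edges on which they differ. Each edge $u\to v$ is covered when it is reversed, meaning that $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. For such a reversal, apply to rows $u$ and $v$ the unique orthogonal transformation that makes $w_{vu}=0$ and keeps the diagonal positive. This is a bijection between the two parameter spaces, and it preserves $w_uw_u^\top+w_vw_v^\top$ and $w_{uu}w_{vv}$. It therefore preserves $\Omega_k$ for $k\in\mathcal J$. It preserves $\ell_{\mathbf n}$ because $r_u=r_v$ and $T_u=T_v$. The claims follow.

(b) Let $u\to v$ be an edge of $D_0$ with $v\in F_l$ and $l\in\mathcal J$. The law in experiment $l$ is Markov to $D^{I_l}$ and faithful to $D_0^{I_l}$, so $u$ and $v$ are adjacent in $D^{I_l}$. If $D$ contains $v\to u$, then $u$ is free in every experiment of $\mathcal J$ in which $v$ is free. The converse follows from Assumption 1(ii), because the law of $X_u$ given its parents in $D$ is the same throughout the experiments of $\mathcal J$ that leave $u$ free.

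Thus every edge of $D_0$ into $F(\mathcal J)$ is paired with an edge of $D$ that survives in exactly the same experiments of $\mathcal J$. For $\mathcal J'\subset\mathcal J$, the number $\chi_D(\mathcal J')$ counts the unpaired edges of $D$ into $F(\mathcal J')$. This proves the first claim.

If $\chi_D(\mathcal J)=0$, then $D^{I_k}$ and $D_0^{I_k}$ have the same skeleton for each $k\in\mathcal J$. A set that d-separates the ends of an unshielded triple in the first graph also does so in the second. In either graph, the middle node is a collider exactly when it is outside that set. So the two graphs are Markov equivalent. □

Fix $D$, and put $N=N(D)$ and $\mathcal J=\{k:n_k>N\}$. Let $\mathbf n'$ agree with $\mathbf n$ on $\mathcal J$ and vanish elsewhere. Lemma 1(a) applies to $\mathcal J$. By (S7), the rows of $\hat W_D(\mathbf n')$ in $F(\mathcal J)$ are within squared distance $C\lambda(N)/(N+1)$ of those of a fitting parameter.

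Apply (S6) to $\ell_{\mathbf n'}$ and (S3) to the other experiments, both at $\hat W=\hat W_D(\mathbf n)$. This gives
$$L_D(\mathbf n)\le L_D(\mathbf n')-cQ+C\lambda(N),\qquad Q=\sum_k\min(n_k,N)\,d_k(\hat W).$$
For $D_0$, evaluate $\ell_{\mathbf n}$ at the parameter that has the rows of $\hat W_{D_0}(\mathbf n')$ on $F(\mathcal J)$ and the true rows elsewhere. Then (S7) and (S3) give $L_{D_0}(\mathbf n)\ge L_{D_0}(\mathbf n')-C\lambda(N)$. Consequently
$$L_D-L_{D_0}\le-cQ+C\lambda(N).$$

Let $y$ be the largest positive integer such that $D$ does not fit $\mathcal J_y$, or zero if there is none. Then $y\le N$ and $Q\ge cy$. By Lemma 1, for $x\ge1$, the number $\chi_D(\mathcal J_x)$ is zero if $x>N$ and at least one if $y<x\le N$. Thus $\kappa_D\ge\log(N+1)-C\log(y+1)-C$, and (S2) yields
$$\log\mathrm{BF}(D)\le-\tfrac12\log(N+1)+C\lambda(N)+C\log(y+1)-cy .$$
The last two terms have a sum that is bounded above, which proves the upper bound. The lower bound follows from (S2), since adding an edge cannot decrease the maximum. □

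In particular $\pi(D_0)\ge c$, so $\pi(D)$ and $\mathrm{BF}(D)$ are comparable. If $D$ contains $D_0$ and an additional edge into $j$, every experiment with $j\in F_k$ distinguishes $D$. Then $N(D)\ge(r_j-1)/K$, and
$$\pi(D)\le r_j^{-1/2}n^{o(1)}.\tag{S8}$$

### S3. *Proof of Proposition 2*

Let $\phi$ be the standard normal density. In the Student density, use Stirling's formula, the bound $h\le C\|x\|^2/r_j$, and $|\log(1+z)-z|\le z^2/2$ for $z\ge0$. For all $x$, we obtain
$$\big|\log t_j(x_j\mid x_P)-\log\{\hat w_{jj}\phi(\hat w_j^\top x)\}\big|\le C(1+\|x\|^4)/r_j.\tag{S9}$$
The predictive densities are therefore uniformly bounded below on compact sets. By induction along a topological order, their moments of any fixed order are bounded once the $r_j$, $j\in F_k$, are large enough.

Write $p_0^k=p_{D_0}^k$, and define
$$H^2(p,p')=\int(p^{1/2}-p'^{1/2})^2,\qquad \Psi(p,p')=\tfrac12\int(p+p')\log^2(p/p').$$
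We have $H^2\le\mathrm{KL}\le\int(p-p')\log(p/p')\le\Psi$. It follows that
$$\pi(D_0)\sum_D\pi(D)H^2(p_D^k,p_0^k)\le G_k\le\sum_D\pi(D)\Psi(p_D^k,p_0^k).\tag{S10}$$
For the upper bound, the mixture minimizes the average divergence, so it may be replaced by $p_0^k$. For the lower bound, $G_k$ is at least the variance of the root densities in $L^2$, which is $\frac12\sum_{D,D'}\pi(D)\pi(D')H^2(p^k_D,p^k_{D'})$.

When $n_k$ is large, (S9) also gives
$$\Psi(p_D^k,p_0^k)\le C\|\Omega_k(\hat W_D)-\Omega_k(\hat W_{D_0})\|^2+Cn_k^{-2}\le C.\tag{S11}$$

LEMMA 2. *If $n_k\ge n/(2K)$, then $G_k\le n^{-3/2+o(1)}$.*

*Proof.* Graphs with $\mathrm{BF}(D)<n^{-2}$ contribute $O(n^{-2})$ to the upper bound in (S10). For any other $D$, and for $D_0$, (S5) gives $n_ld_l(\hat W_D)\le C\log n$ for all $l$. With $N=N(D)$, we claim that
$$\|\Omega_k(\hat W_D)-\Omega_k(\hat W_{D_0})\|^2\le CNn^{-2}\log n.$$
This is immediate if $k$ distinguishes $D$, since then $N\ge n/(2K)$.

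Otherwise, let $\mathbf n'$ retain only the experiments that do not distinguish $D$. Since $\nabla\ell_{\mathbf n}(\hat W_D)=0$, (S4) gives $\|\nabla\ell_{\mathbf n'}(\hat W_D)\|\le C(N\log n)^{1/2}$. By (S6), passing from $\mathbf n$ to $\mathbf n'$ moves the rows of $\hat W_D$ in $F_k$ by at most $C(N\log n)^{1/2}/n$. The same holds for $\hat W_{D_0}$. At $\mathbf n'$ the two matrices $\Omega_k$ coincide, by Lemma 1(a), which proves the claim.

By Proposition 1 and (S11), $D$ contributes at most $(N+1)^{1/2}n^{-2+o(1)}$. □

LEMMA 3. *Let the menu be identifying, and let $\rho$ be the posterior probability of the graphs that do not contain $D_0$. Under any design:*

*(a) $G\ge cr_j^{-5/2}$ if some edge into $j$ is addable;*

*(b) $G\ge c\rho$ for all large $n$.*

*Proof.* (a) Let $D$ be $D_0$ with $i\to j$ added. Put $P=\mathrm{pa}_{D_0}(j)$ and choose $k$ with $j\in F_k$. The vector $(x_P,x_i)$ has the same law under $p_D^k$ and $p_0^k$. Adding the edge increases $h$ in (2) by $\xi^2/T_{ii\mid P}$, where
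$$\xi=x_i-T_{iP}T_{PP}^{-1}x_P.$$
For $\|x_P\|\le1$ and $0\le\xi\le1$, the kernels under $D$ at $\xi$ and at $\xi+1$ have a scale ratio of at least $1+c/r_j$.

Take the interval extending one scale unit on either side of the centre of the narrower kernel. By symmetry and unimodality, its probabilities under the two kernels differ by at least $c/r_j$, whatever their locations. The kernel under $D_0$ does not depend on $\xi$, so it is at total variation distance at least $c/r_j$ from one of them. Integrating over this bounded region gives $H(p_D^k,p_0^k)\ge c/r_j$. Now use (S10) and $\pi(D)\ge cr_j^{-1/2}$.

(b) Otherwise, by (S10), some $D$ not containing $D_0$ has $\max_kH(p_D^k,p_0^k)\to0$ along a sequence of times. Pass to a subsequence on which $\hat W_D$ converges. The kernels of node $j$ are eventually constant if $r_j$ is bounded, and otherwise they converge to Gaussian kernels by (S9). Their limits $f_j$ and $f_j^0$, under $D$ and $D_0$, are positive and continuous, and
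$$\prod_{j\in F_k}f_j=\prod_{j\in F_k}f_j^0\quad\text{for every }k.$$
Each $f_j^0$ depends on every true parent. For a Student kernel this follows from (2). A Gaussian limit is the true kernel by (S7), and its coefficients are nonzero by faithfulness. It therefore suffices to prove $f_j=f_j^0$ for all $j$.

Let $s$ be a sink of $D_0$, and let $\partial$ denote a difference between two values of $x_s$. Then $\sum_{j\in F_k}\partial\log f_j$ equals zero if $s\notin F_k$, and equals $\partial\log f_s^0$ otherwise. Suppose that some $f_v$ with $v\ne s$ depends on $x_s$. Take the last such $v$ in a topological order of $D$.

Because the menu is identifying, either some $F_k$ contains $v$ but not $s$, or two free sets contain $s$ and exactly one of them contains $v$. Using one identity, or the difference of two, we express $\partial\log f_v$ through kernels of nodes that precede $v$. It therefore does not depend on $x_v$. Since $f_v$ is a density in $x_v$, this forces $\partial\log f_v=0$, a contradiction.

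So only $f_s$ and $f_s^0$ involve $x_s$. Integrating over $x_s$ in an experiment with $s\in F_k$ shows that they are equal. Cancel them and repeat the argument on $V\setminus\{s\}$. □

LEMMA 4. *If $\mathbf n'\le\mathbf n$ coordinatewise, then $\mathrm{BF}_{\mathbf n}(D)\le n^{-1}+n^{o(1)}\mathrm{BF}_{\mathbf n'}(D)^{1/2}$.*

*Proof.* Suppose that $\mathrm{BF}_{\mathbf n}(D)\ge1/n$. By (S5), $Q=\sum_kn_kd_k\{\hat W_D(\mathbf n)\}\le C\log n$. Hence $D$ fits $\mathcal J_{\log^2n}$ for large $n$. Splitting the integral in (S2) at $\log^2n$ and using Lemma 1(b), we get
$$\kappa_D(\mathbf n)\ge-C\lambda(n),\qquad \kappa_D(\mathbf n')\le\kappa_D(\mathbf n)+C\lambda(n).$$
Evaluating $\ell_{\mathbf n'}$ at $\hat W_D(\mathbf n)$ and using (S3) twice gives
$$L_D(\mathbf n')\ge-\tfrac43Q-C\lambda(n)\ge2L_D(\mathbf n)-C\lambda(n).$$
By (S2), $\log\mathrm{BF}_{\mathbf n'}(D)\ge2\log\mathrm{BF}_{\mathbf n}(D)-C\lambda(n)$. □

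To prove Proposition 2, let $k$ be the experiment used most often up to time $n$. Consider the moment just before its last use. Its count was then at least $n/K-1$, so Lemma 2 gives $G=G_k\le n^{-3/2+o(1)}$.

By Lemma 3, at that moment $\rho\le n^{-3/2+o(1)}$, and $r_j\ge n^{3/5-o(1)}$ whenever an edge into $j$ is addable. The counts $r_j$ do not decrease. At time $n$, proper supergraphs of $D_0$ therefore have probability at most $n^{-3/10+o(1)}$, by (S8). All other false graphs have probability at most $n^{-3/4+o(1)}$, by Lemma 4. □

### S4. *Proof of Proposition 3*

Let $D_0$ contain every edge $i\to j$ with $i<j$, except $1\to2$ and the edges $2\to j$ with $j\ge4$. Nodes 1 and 2 are sources. The addable edges are $1\to2$, $2\to1$, and $2\to j$ for $j\ge4$. Thus each node $j\ne3$ has exactly one addable parent $i(j)$, with $i(2)=1$ and $i(j)=2$ otherwise.

We impose two conditions on $W_0$. The first is
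$$\sigma_i^2<\delta_i/1000\qquad(i=1,2).$$
For the second, let $j\ne3$, $i=i(j)$ and $P=\mathrm{pa}_{D_0}(j)$, and write $E_k$ for expectation in experiment $k$. We require
$$\tfrac12<E_k(X_i-\bar\Sigma_{iP}\bar\Sigma_{PP}^{-1}X_P)^2/E_kX_i^2<2\tag{S12}$$
for every $k$ and every convex combination $\bar\Sigma$ of the matrices $\Sigma_l$.

The ratio is one for $j=1,2$. It is also one for $j\ge4$ if the coefficient of $2\to3$ is zero, because $X_2$ is then independent of all other variables. By compactness, (S12) holds near any such parameter. Removing the algebraic set on which Assumption 1 may fail leaves a nonempty open set. Fix $W_0$ in this set.

For $j\ne3$, with $T=T_j$ and $i$, $P$ as above, put $Z_j=T_{ij\mid P}$. In particular, $Z_2$ is $U_{12}$ plus the sum of $X_1X_2$ over the observations in which node 2 is free.

LEMMA 5. *Under the information rule, for every $j\ne3$,*
$$G\ge r_j^{-5/2}\{cZ_j^2-n^{o(1)}\}.\tag{S13}$$
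*Whenever the rule selects an experiment $k\ne2$ with $n_k\ge\log^2n$,*
$$G\le n^{o(1)}\Big(\min_{j\in F_k}r_j\Big)^{-5/2}\{1+1(k=1)Z_2^2\}.\tag{S14}$$

*Proof.* By Proposition 2, $\pi(D_0)\to1$, and $r_j\to\infty$ for $j\ne3$. Also $r_3\to\infty$, since otherwise the Bayes factor for deleting $1\to3$ would eventually be constant. By (S7) and (S9), the predictive densities of all supergraphs of $D_0$ converge to the true densities, locally uniformly and in their moments of every fixed order.

Let $D_j$ be $D_0$ with $i=i(j)\to j$ added, and put
$$b_j=Z_j/T_{ii\mid P},\qquad \Lambda_j=\pi(D_j)b_j^2/\sigma_j^2.$$
By (S7), $b_j^2\le C\lambda(r_j)/r_j$. By Proposition 1 and (S8),
$$cr_j^{-5/2}Z_j^2\le\Lambda_j\le r_j^{-5/2}Z_j^2\,n^{o(1)}.\tag{S15}$$

Let $\varepsilon=x_j-b^\top x_P$ be the residual under $D_0$, and let $\xi$ be as in Lemma 3. Adding the edge replaces $\varepsilon$ by $\varepsilon-b_j\xi$, and $R$ by $R-b_j^2T_{ii\mid P}$. For $j\in F_k$, (S9) therefore gives
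$$g_j(x):=\log\frac{p^k_{D_j}(x)}{p_0^k(x)}=b_j\frac{r_j}{R}\,\xi\varepsilon+O\Big\{\frac{\lambda(r_j)}{r_j}(1+\|x\|^4)\Big\}.$$
Here $r_j/R\to\sigma_j^{-2}$, and $\varepsilon$ converges to the true residual, which is independent of $(X_P,X_i)$. The leading term thus has second moment $\{1+o(1)\}b_j^2E_k\xi^2/\sigma_j^2$. Moreover $T_j/r_j$ is within $o(1)$ of a convex combination of the $\Sigma_l$, so (S12) eventually applies to $\xi$.

Put $v_{kj}=E_kX_{i(j)}^2$, and let $\eta_j$ denote any nonnegative term bounded by $r_j^{-5/2}n^{o(1)}$. Restrict the integral $H^2=\int p_0^k(e^{g_j/2}-1)^2$ to a fixed ball carrying nine tenths of the second moment of $\xi\varepsilon$. On this ball $g_j\to0$ uniformly. Using $(x+y)^2\ge x^2/2-y^2$ and (S10), we get
$$G_k\ge\sum_{j\in A}(v_{kj}\Lambda_j/20-\eta_j)\qquad\text{for every }A\subset F_k\setminus\{3\}.\tag{S16}$$
Taking $k=i(j)$ and $A=\{j\}$ proves (S13).

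In the other direction, $(x+y)^2\le2x^2+2y^2$ shows that $D_j$ contributes at most $\{4+o(1)\}v_{kj}\Lambda_j+\eta_j$ to the upper bound in (S10). It contributes nothing if $j\notin F_k$. If $D$ adds several edges, its log predictive ratio is the sum of the corresponding $g_j$ with $j\in F_k$. Its Bayes factor is the product of the corresponding $\mathrm{BF}(D_j)$, so $\pi(D)=o\{\pi(D_j)\}$ for each of these $j$. Such graphs are absorbed into the preceding bounds.

Now let $k$ be selected, with $n_k\ge\log^2n$. By (S5) and (S11), every graph has either $\mathrm{BF}(D)\le n^{-3}$ or $\Psi(p_D^k,p_0^k)\le C/\log n$. Graphs not containing $D_0$ therefore contribute $o(\rho)+O(n^{-3})$, which is $o(G)$ by Lemma 3. Hence
$$G=G_k\le\sum_{j\in F_k\setminus\{3\}}(5v_{kj}\Lambda_j+\eta_j).$$

Let $i\in\{1,2\}$ differ from $k$. The terms with $i(j)=i$ have $v_{kj}=\sigma_i^2<\delta_i/1000=v_{ij}/1000$. By (S16) for experiment $i$, they sum to at most $G/10$ plus their terms $\eta_j$. Move these multiples of $G$ to the left. For $k\ne2$, only the terms $\eta_j$ with $j\in F_k$ remain, together with a multiple of $\Lambda_2$ if $k=1$. Now (S15) gives (S14). □

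The next lemma uses three classical ideas: a local time estimate, the covering argument behind the nonintersection of Brownian paths in high dimension (Dvoretzky et al., 1950), and the almost sure central limit theorem. Put $Y(l)=\{S_1(l)\}_{12}$.

LEMMA 6. *Under any design, the following hold almost surely for every $\epsilon>0$.*

*(a) For large $n$, at most $n^{0.78}$ of the first $n$ steps select an experiment other than 2 while $|Z_2|\le n^{0.26}$.*

*(b) For large $n$, every allocation with total $n$ and with $n_k\le n^{4/5}$ for all $k\ne1,2$ has $\max_{4\le j\le8}|Z_j|\ge n^{1/2-\epsilon}$.*

*(c) For large $M$, there are $l,l'\in[M,M^{1+\epsilon}]$ with $Y(l)>M^{1/2}$ and $Y(l')<-M^{1/2}$.*

*Proof.* Constants in the probability bounds below are deterministic.

(a) The process $Z_2$ is a martingale. When an experiment other than 2 is selected, its increment $\zeta$ is a product of independent centred normal variables, with one of finitely many laws. For $B\ge1$, let $f(z)=z^2$ on $[-2B,2B]$, and continue $f$ along its tangents. Then $f$ is convex and $f(z)\le4B|z|$. For $|z|\le B$, the symmetry of $\zeta$ gives
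$$Ef(z+\zeta)-f(z)\ge E\{\zeta^21(|\zeta|\le1)\}\ge c.$$
So the expected number of such steps taken from $[-B,B]$ up to time $n$ is at most $CBn^{1/2}$. Take $B=n^{0.26}$. Markov's inequality at level $n^{0.77}$ and the Borel–Cantelli lemma along powers of two prove (a).

(b) We may assume $\epsilon<1/20$. For $4\le j\le8$, let $\beta$ be the true coefficient vector of node $j$, and put
$$\mu=T_{\cdot j}-T_{\cdot P}\beta,\qquad \gamma=T_{PP}^{-1}T_{P2}.$$
Then $Z_j=\mu_2-\gamma^\top\mu_P$. Up to a constant, $\mu$ is the sum of $X(X_j-\beta^\top X_P)$ over the observations in which $j$ is free.

Let $L$ be a power of two. Fix an allocation supported on experiments 1 and 2, with total in $[L/2,2L]$. Given the data on nodes $1,\dots,j-1$, the variable $Z_j$ is normal with variance $\sigma_j^2\sum(X_2-\gamma^\top X_P)^2$. By concentration of sample covariance matrices, this variance is at least $cL$, except with probability $Ce^{-cL}$. Conditioning successively for $j=4,\dots,8$ gives
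$$\mathrm{pr}\Big(\max_{4\le j\le8}|Z_j|\le3L^{1/2-\epsilon}\Big)\le CL^{-5\epsilon}.$$
A grid of such allocations with mesh $s=\lfloor L^{1-2.2\epsilon}\rfloor$ has $O(L^{4.4\epsilon})$ points. By the Borel–Cantelli lemma, the maximum eventually exceeds $3L^{1/2-\epsilon}$ at every grid point.

An allocation as in (b), with $L\le n<2L$, exceeds a grid point by $O(s)$ in each coordinate. Apply Bernstein's inequality to all blocks of $O(s)$ consecutive terms among the first $2L$ of each sequence. Almost surely, for large $L$, the centred sums in $\mu_2$ and $\mu_P$ change by $O(s^{1/2}\log L)$ between the two allocations. By (S1), $\gamma$ changes by $O(s/L)$, and $\|\mu_P\|=O(L^{1/2}\log L)$. Hence $Z_j$ changes by $O(s^{1/2}\log L)=o(L^{1/2-\epsilon})$, which proves (b).

(c) The increments of $Y$ are independent and identically distributed, with mean zero and finite variance $\tau^2>0$. The almost sure central limit theorem (Lacey & Philipp, 1990) states that, almost surely,
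$$\frac1{\log M}\sum_{l\le M}\frac1l\,1\{Y(l)\le xl^{1/2}\}\to\Phi(x/\tau),$$
where $\Phi$ is the standard normal distribution function. The sets $\{l:Y(l)>l^{1/2}\}$ and $\{l:Y(l)<-l^{1/2}\}$ therefore have positive logarithmic density. Both meet $[M,M^{1+\epsilon}]$ for all large $M$. □

We complete the proof in four steps. We repeatedly use $r_j>n_k$ for $j\in F_k$.

*Step* 1: $n_k\le n^{4/5}$ eventually, for $k\ne1,2$. Otherwise, experiment $k$ was selected at least $n^{4/5}/3$ times while its count was at least $n^{4/5}/2$. At these times, (S13) and (S14) give
$$Z_2^2\le(n/n^{4/5})^{5/2}n^{o(1)}=n^{1/2+o(1)}.$$
This contradicts Lemma 6(a).

*Step* 2: a lower bound on $G$. By Step 1, Lemma 6(b) and (S13),
$$G\ge n^{-3/2-o(1)}.\tag{S17}$$
Comparing this with (S14) at the last use of each experiment gives $n_k\le n^{3/5+o(1)}$ for $k\ne1,2$. By (S1), throughout the first $n$ steps,
$$|Z_2-Y(n_1)|\le n^{3/10+o(1)}.\tag{S18}$$

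*Step* 3: $n_1\le n^{0.9}$ eventually. Apply Lemma 6(c) with $M=n^{0.85}$ and $\epsilon=0.05$. As $Y$ changes sign, (S1) gives an $l\in[M,M^{1.05}]$ with $|Y(l)|\le C\log n$. If $n_1>n^{0.9}$, experiment 1 was selected when its count was $l$. At that time, (S14) and (S18) give
$$G\le n^{-2.125+0.6+o(1)}=n^{-1.525+o(1)},$$
contrary to (S17). Thus $n_2/n\to1$, and eventually $r_2=\min_jr_j$.

*Step* 4: $n_1\le n^{3/5+o(1)}$. Fix $\epsilon>0$ and put $M=n^{3/5+\epsilon}$. Suppose that $n_1>M^{1+\epsilon}$ at a large time $n$. By Lemma 6(c) and (S18), $Z_2$ changed sign while the count of experiment 1 lay in $[M,M^{1+\epsilon}]$. At that moment $|Z_2|\le C\log n$.

Consider the next step to which (S14) applies. It occurs by time $n$, because experiment 1 is used again. The intervening steps either use experiment 2, which leaves $Z_2$ unchanged, or use an experiment whose count is below $\log^2n$. There are $O(\log^2n)$ steps of the second kind, so $|Z_2|\le C\log^3n$ at the step considered. Since $r_2>M$ at that step, (S14) gives
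$$G\le M^{-5/2}n^{o(1)}=n^{-3/2-5\epsilon/2+o(1)},$$
again contrary to (S17).

We have shown that $r_2\le n^{3/5+o(1)}$. By Proposition 1, the graph obtained by adding $1\to2$ has posterior probability at least $n^{-3/10-o(1)}$. Proposition 2 supplies both reverse inequalities. □

### S5. *Proof of Proposition 4*

We have $\mathcal R_n=E\{1-\max_D\pi(D)\}\le\mathcal H_n$. The graph and parameters of Proposition 3 have positive prior probability, so Fatou's lemma gives the lower bounds for the information rule. In the same way, Proposition 1 gives $\liminf n^{1/2}\mathcal R_n>0$ for every design.

For the cyclic design, it suffices to test any two graphs $D\ne D'$ with prior-averaged error probabilities at most $n^{-1/2+o(1)}$. Selecting a graph that wins all its tests then bounds $\mathcal R_n$, and Fano's inequality bounds $\mathcal H_n$.

Delete successively the nodes that are sinks of both graphs and have the same parents in both. The remaining set $A$ is nonempty and ancestral in both graphs. Restrict the graphs to $A$, and let $s$ be a sink of $D'$.

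- If $s$ has children in $D$, put $i=s$, and let $j$ be its last child in a topological order of $D$.
- Otherwise, $s$ has different parents in the two graphs. After exchanging the graphs if necessary, put $j=s$ and choose $i\in\mathrm{pa}_D(s)\setminus\mathrm{pa}_{D'}(s)$.

In either case, the $(i,j)$ entry of the precision matrix of $X_A$ in experiment $i$ is zero under $D'$, and equals $w_{ji}w_{jj}$ under $D$. Let $\varrho$ be the corresponding partial correlation.

Under the prior for $D$, the pair $(w_{ji},w_{jj})$ has a bounded density with Gaussian tails, because $a-q+|\mathrm{pa}_D(j)|>0$. Hence $\mathrm{pr}(|w_{ji}w_{jj}|\le x)\le Cx\log(1/x)$ for small $x$. All entries of $W$ are $O(\log^{1/2}n)$, except with probability $O(1/n)$. It follows that $|\varrho|>3n^{-1/2}\log n$ under $D$, except with probability at most $n^{-1/2+o(1)}$.

The sample partial correlation has the law of an ordinary sample correlation, with known zero means, based on $n_i-|A|+2$ observations. By Bernstein's inequality, its error exceeds $n^{-1/2}\log n$ with probability $O(1/n)$, uniformly in $\varrho$. Thresholding its absolute value at $2n^{-1/2}\log n$ gives the required test. □
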